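\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\II}{\mathrm{II}}
\newcommand{\Low}{\mathcal L_\lambda}
\newcommand{\norm}[1]{\left\|#1\right\|}
\title{The Size of Gauss--Newton Error in Low-Cost Sets:\\
A Sharp Law for Uniform Coexistence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how large the relative error of Gauss--Newton curvature
becomes on a low-cost set of a ridge-regularized least-squares
objective. Rhee and Byun proved that accurate minimizers and an
indefinite Hessian coexist in such a set, uniformly in the center and
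labels. They assume a Lipschitz second derivative and persistence of
curvature along a section. We replace both assumptions by one
condition on a $C^2$ map: no exact-fit fiber is affine.
For every ridge weight $\lambda>0$, the largest error is
$\kappa/\sqrt\lambda$ up to an explicit remainder, where $\kappa$ is a
weighted curvature of the fiber. For Lipschitz second derivatives the
remainder is bounded independently of $\lambda$ and the dimensions.
When this bound is below one, our condition is also necessary, and the
optimal ridge cap is the least value of $\kappa^2$, up to a factor
that tends to one as the bound vanishes. For analytic maps without
affine fibers, accurate points occupy a vanishing fraction of the
low-cost set as $\lambda\to0$, and indefinite points occupy at least
half in the limit. A third-order test treats affine fibers of $C^3$
maps, apart from one borderline value.
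\end{abstract}

\section{Introduction}\label{sec:intro}
The Gauss--Newton matrix omits the residual-weighted second
derivatives from a least-squares Hessian. With more parameters than
outputs, this omission can matter at very small residuals. Along a
level set of the prediction map, the omitted term competes only with
the ridge.

For a map $G:\R^p\to\R^n$ with $p>n$, labels $Y$, center $d$, and
weight $\lambda>0$, put
\[
 Q(x)=\tfrac12\norm{G(x)-Y}^2+\tfrac\lambda2\norm{x-d}^2,\qquad
 H=\nabla^2Q(x),\qquad P=DG(x)^TDG(x)+\lambda I .
\]
The relative error and the low-cost set at level $\tau>0$ are
\begin{equation}\label{eq:rho}
 \rho(x)=\sup_{h\ne0}\frac{|h^T(H-P)h|}{h^TPh},\qquad
 \Low=\{x:Q(x)\le\lambda\tau^2/2\}.
\end{equation}
In particular, $\rho<1$ implies $H\succ0$.

Rhee and Byun~\cite[Theorem 1]{rb} construct a cap $W>0$ that serves
all centers and labels in fixed neighborhoods. For $\lambda\le W$,
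their global minimizers have $\rho<(1+\sqrt2)/8$, and some point of
$\Low$ has an indefinite Hessian with $\rho\ge15/8$. They require
$C^{2,1}$ bounds. They also require the level-set curvature along a
chosen exact-fit section to stay within a factor two of a positive
base value. They leave open whether this persistence is necessary and
which errors occur between the two regimes. Even in their quadratic
example, the transition in $\lambda$ is located only within a factor
$512$. We address these questions by computing the largest error on
the whole set.

\begin{enumerate}
\item \textbf{A sharp coexistence law.}
Theorem~\ref{thm:main} shows that the errors on $\Low$ fill an
interval $[0,\rho_{\max}]$, with
$|\rho_{\max}-\kappa/\sqrt\lambda|\le e_\lambda$ for every
$\lambda>0$. The coefficient $\kappa$ vanishes exactly when the
exact-fit fiber is affine. The remainder $e_\lambda$ is
$o(\lambda^{-1/2})$ for $C^2$ maps and bounded for $C^{2,1}$ maps.
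Under the hypotheses of~\cite{rb}, the minimizer is unique with
$\rho<1/200$, and $15/8$ improves to $9\sqrt{W/\lambda}$.

\item \textbf{The exact condition and the optimal cap.}
Uniform coexistence holds whenever no fiber is affine
(Corollary~\ref{cor:cap}). If the $C^{2,1}$ remainder bound is below
one, this condition is necessary, and the best cap has matching upper
and lower bounds. On a map from~\cite{rb}, the best cap exceeds $W$ by
an unbounded factor. Theorem~\ref{thm:flat} treats affine fibers
without a bound on the remainder.

\item \textbf{The volume of the two regimes.}
Theorem~\ref{thm:volume} gives the limit distribution of
$\sqrt\lambda\,\rho$ at a uniformly sampled low-cost point. For
analytic maps without affine fibers, the accurate fraction tends to
zero. The indefinite fraction is at least $1/2$ in the limit, and this
constant is sharp.
\end{enumerate}

Nonconvexity near a curved manifold of exact fits is known
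qualitatively~\cite{lzb,rebjock}. Our bounds are two-sided and cover
every low-cost point, every ridge weight, and the whole family of
objectives.

Section~\ref{sec:main} states the law, and Section~\ref{sec:point}
gives the pointwise estimate behind it. The remaining sections compare
it with~\cite{rb} and treat volume and degenerate fibers. The longer
proofs are in Appendices A--D.

\section{Objective and fiber geometry}\label{sec:setup}
Write $r=G(x)-Y$, $J=DG(x)$, and $E=\sum_ir_iD^2G_i(x)$, so that
$H=P+E$. Norms are Euclidean norms or the induced multilinear operator
norms. A point has low cost exactly when
\begin{equation}\label{eq:cost}
 \norm r^2+\lambda\norm{x-d}^2\le\lambda\tau^2 .
\end{equation}

Fix $p>n\ge1$, a point $x_0$, constants $\tau,M,m>0$, and radii
$R_d,R_Y\ge0$. A pair $(d,Y)$ is \emph{allowed} if
$\norm{d-x_0}\le R_d$ and $\norm{Y-G(x_0)}\le R_Y$. Every
corresponding low-cost set lies in $U=\overline B(x_0,R_d+\tau)$.
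Our \emph{standing assumptions} are that $G$ is continuous on $\R^p$,
is $C^2$ near $U$, and satisfies
\begin{equation}\label{eq:standing}
 \norm{D^2G}\le M\ \text{ and }\ \sigma_n(J)\ge m\ \text{ on }U,\qquad
 \eta:=\frac{M\tau}m<1,\qquad \delta:=R_d+\frac{R_Y}m<\tau .
\end{equation}

For $x\in U$, let $\Pi_x$ be the orthogonal projector onto
$T_x=\ker J$, and let $N_x=T_x^\perp$. The level set through $x$ has
second fundamental form $\II(t,t)=-J^\dagger D^2G[t,t]$. With maxima
over unit $t\in T_x$, and with $w\in\R^n$, put
\[
 K_x=\max_t\norm{D^2G(x)[t,t]},\qquad B_x=\max_t\norm{\II(t,t)},\qquad
 S(x,w)=\Pi_x\Bigl(\sum_iw_iD^2G_i(x)\Bigr)\Pi_x .
\]
These quantities are continuous, and $\norm{S(x,w)}\le K_x\norm w$.
By symmetry, $K_x$ and $B_x$ equal the bilinear norms used
in~\cite{rb}.

The \emph{fiber} of an allowed pair and its \emph{weighted curvature}
are
\begin{equation}\label{eq:kappa}
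\begin{gathered}
 F=\{y:G(y)=Y,\ \norm{y-d}<\tau\},\\
 \kappa(d,Y)=\sup_{y\in F}K_y\,q(y),\qquad
 q(y)=\sqrt{\tau^2-\norm{y-d}^2}.
\end{gathered}
\end{equation}
By~\eqref{eq:cost}, the residual allowed at distance $\norm{y-d}$ from
the center is $\sqrt\lambda\,q(y)$. We call the pair \emph{flat} if
$F$ is the intersection of $B(d,\tau)$ with an affine subspace.
Lemma~\ref{lem:fiber} shows that $F$ is nonempty and that $\kappa=0$
exactly for flat pairs. It also shows that $\kappa$ attains its
minimum $\kappa_*$ over the allowed pairs.

Let $\omega(\ell)$ be the supremum of $\norm{D^2G(x)-D^2G(x')}$ over
$x,x'\in U$ with $\norm{x-x'}\le\ell$. The remainder is
\begin{equation}\label{eq:e}
 e_\lambda=3\eta+2\eta^2+
 \frac\tau{\sqrt\lambda}\,\omega\Bigl(\frac{\tau\sqrt\lambda}m\Bigr).
\end{equation}
It does not depend on the pair, and $\sqrt\lambda\,e_\lambda\to0$ as
$\lambda\to0$. If $D^2G$ is $L$-Lipschitz on $U$, then for all
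$\lambda>0$,
\begin{equation}\label{eq:ebar}
 e_\lambda\le\bar e:=\eta\,(3+2\eta+L\tau/M).
\end{equation}

\section{Sharp coexistence for every ridge weight}\label{sec:main}
The following theorem has no curvature hypothesis and no ridge cap.
Both the coexistence condition and the cap are read off from its
conclusion.

\begin{theorem}[Sharp coexistence law]\label{thm:main}
Under the standing assumptions, the following hold for every allowed
pair and every $\lambda>0$.
\begin{enumerate}
\item The set $\Low$ is connected and has exactly one stationary point
$z_\lambda$. This point is the unique global minimizer of $Q$, and
$\rho(z_\lambda)\le M\delta/m<\eta$.
\item The values of $\rho$ on $\Low$ form an interval
$[0,\rho_{\max}]$, and
\begin{equation}\label{eq:law}
 \boxed{\ \Bigl|\rho_{\max}-\frac{\kappa(d,Y)}{\sqrt\lambda}\Bigr|
 \le e_\lambda\ }.
\end{equation}
\item There are $x_\lambda$ with $Q(x_\lambda)<\lambda\tau^2/2$ and a
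unit $t\in T_{x_\lambda}$ such that
\[
 t^TH(x_\lambda)\,t\le(1+e_\lambda)\lambda-\kappa(d,Y)\sqrt\lambda .
\]
If the right side is negative, then $H(x_\lambda)$ is indefinite.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It joins low-cost points to
the fiber by paths on which the residual moves in a straight line.
Tangent vectors are transported along these paths. Paths that leave
the fiber give the lower bound, and paths that return to it give the
upper bound. The witness in~\cite{rb} has a residual of order
$\lambda$. Ours uses almost the full allowance $\sqrt\lambda\,q(y)$,
at the best point $y$ of the whole fiber.

Let $W_*$ be the supremum of all $W\ge0$ such that $\Low$ contains an
indefinite point for every allowed pair and every $0<\lambda\le W$.
By part~1, the accurate minimizer is always present. We therefore say
that \emph{uniform coexistence} holds when $W_*>0$.

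\begin{corollary}[Exact condition and optimal cap]\label{cor:cap}
Under the standing assumptions, uniform coexistence holds if no
allowed pair is flat. If $D^2G$ is $L$-Lipschitz on $U$, then
$W_*\ge\kappa_*^2/(1+\bar e)^2$. If in addition $\bar e<1$, then
\begin{equation}\label{eq:cap}
 \boxed{\ \frac{\kappa_*^2}{(1+\bar e)^2}\le W_*\le
 \frac{\kappa_*^2}{(1-\bar e)^2}\ },
\end{equation}
and uniform coexistence holds if and only if no allowed pair is flat.
In this case each pair has an indefinite low-cost point when
$\lambda<\kappa^2/(1+\bar e)^2$, and has $H\succ0$ throughout $\Low$
when $\lambda>\kappa^2/(1-\bar e)^2$.
\end{corollary}

\begin{proof}
The minimum $\kappa_*$ is attained, so it is positive exactly when no
pair is flat. In that case $\sqrt\lambda(1+e_\lambda)<\kappa_*$ for
all small $\lambda$, and part~3 applies to every pair. In the
Lipschitz case, part~3 gives an indefinite point when
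$\sqrt\lambda(1+\bar e)<\kappa$. Part~2 gives $\rho_{\max}<1$ when
$\sqrt\lambda(1-\bar e)>\kappa$. Applying this to a pair with
$\kappa=\kappa_*$ gives the upper bound in~\eqref{eq:cap}.
\end{proof}

Persistence along a section is therefore not necessary. Take
$G(t,z)=z+t^3$ and $x_0=0$, with small $\tau$. The curvature vanishes
at $x_0$ and on the entire normal section $t=0$. No fiber is a
segment, so uniform coexistence holds.

The bound $M\delta/m$ in part~1 cannot be lowered for any choice of
the constants. Take $G(t,z)=mz+Mt^2/2$, $x_0=0$, $d=(0,R_d)$, and
$Y=-R_Y$. The minimizer of $Q$ on the axis $t=0$ is stationary and has
low cost, so it is $z_\lambda$. Its residual is
$\lambda m\delta/(m^2+\lambda)$. Hence
$\rho(z_\lambda)=Mm\delta/(m^2+\lambda)\to M\delta/m$.

\section{A pointwise tangent reduction}\label{sec:point}
Rhee and Byun split $E$ into tangent, mixed, and normal
blocks~\cite[Theorems 2 and 9]{rb}. We need an additive form of that
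splitting. It shows that the tangent block determines $\rho$ to within
$\eta$, however large that block is.

\begin{lemma}[Tangent reduction]\label{lem:tangent}
Let $x\in\Low$ and $\gamma=M\norm r/(m\sqrt\lambda)$. Then
$\gamma\le\eta$ and
\begin{equation}\label{eq:tangent}
 \frac{\norm{S(x,r)}}\lambda\le\rho(x)\le
 \frac{\norm{S(x,r)}}\lambda+\gamma .
\end{equation}
The form $H$ is positive definite on $N_x$. If $S(x,r)\succeq0$, then
$H\succ0$.
\end{lemma}

\begin{proof}
By~\eqref{eq:cost}, $\norm r\le\tau\sqrt\lambda$, so $\gamma\le\eta$.
Write $h=t+\nu$ with $t\in T_x$ and $\nu\in N_x$. Then
\[
 |h^TEh-t^TEt|=|\nu^TE(h+t)|\le2M\norm r\norm\nu\norm h
 \le\gamma\bigl(m^2\norm\nu^2+\lambda\norm h^2\bigr)\le\gamma\,h^TPh .
\]
Since $t^TEt=h^TS(x,r)h$ and $P\succeq\lambda I$, the upper bound
follows. The lower bound follows by restricting~\eqref{eq:rho} to
$T_x$. Finally, $h^THh\ge(1-\gamma)h^TPh+t^TEt$ and $\gamma<1$ give
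the last two claims.
\end{proof}

Thus one negative direction at a low-cost point makes $H$ indefinite.
The lemma also locates the threshold of the statistic
$A(x)=B_x\norm{\nabla Q(x)}/\lambda$. In~\cite{rb}, the test
$A\le1/8$ certifies accuracy, while the indefinite witness has
$21/16\le A\le45/16$. The threshold is $1$, up to $O(\eta)$.

\begin{corollary}[Threshold of the gradient test]\label{cor:A}
Every $x\in\Low$ satisfies $\rho(x)\le A(x)+2\eta$. Hence $H\succ0$
when $A(x)<1-2\eta$. For each pair that is not flat and all small
$\lambda$, some indefinite point of $\Low$ has $A<1+\eta$.
\end{corollary}

The proof is in Appendix~\ref{app:A}.

\section{Relation to the persistence theorem}\label{sec:compare}
We record what is needed from~\cite[Theorem 1 and Appendix B.1]{rb}.
Their cost level $C\lambda\varepsilon^2$ corresponds to
$\tau=\sqrt{2C}\,\varepsilon$, and their radii are
$R_d=\alpha\varepsilon$ and $R_Y=\beta\varepsilon^2$. They assume
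$\norm{D^2G}\le M$ and an $L$-Lipschitz second derivative on a ball
containing $U$. Put
\[
 \sigma=\sigma_n(J(x_0)),\qquad B_0=B_{x_0}>0,\qquad
 k_0=\sigma B_0/4,\qquad D_0=L\sigma/2+8M^2 .
\]
Their choices of $C,\alpha,\beta$, and $W$ give
\begin{equation}\label{eq:rb}
\begin{gathered}
 M\tau\le\frac\sigma{16},\qquad R_d\le\frac\tau{16\sqrt2},\qquad
 R_Y\le\frac{\sigma\tau}{32\sqrt2},\\
 W\le\min\Bigl\{\frac{\sigma^2}{256},\ \frac{k_0^2\tau^2}{32},\
 \frac{k_0^2\sigma^2}{256D_0}\Bigr\}.
\end{gathered}
\end{equation}
For each allowed pair, their section point $y\in F\cap(x_0+N_{x_0})$
has $\norm{y-d}\le\tau/(8\sqrt2)$ and $\sigma_n(J(y))\ge15\sigma/16$.
Persistence is the assumption $B_0/2\le B_y\le2B_0$.

\begin{proposition}[Bounds under persistence]\label{prop:compare}
The hypotheses of~\cite[Theorem 1]{rb} imply the standing assumptions,
with $m=29\sigma/32$ and $\eta\le2/29$. No allowed pair is flat, and
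$\rho(z_\lambda)<1/200$ for all $\lambda>0$. For every allowed pair
and $0<\lambda\le W$, some indefinite point of $\Low$ has
$\rho\ge9\sqrt{W/\lambda}$.
\end{proposition}

In this range, $A\le1/8$ gives $\rho\le1/8+4/29<(1+\sqrt2)/8$, so the
certificate in that theorem is recovered as well. Also $\bar e<1$
whenever $L\tau\le11M$. With $C,L,M$ fixed, the necessity statement of
Corollary~\ref{cor:cap} thus applies for all small $\varepsilon$.

Two maps from~\cite[Propositions 5 and 12]{rb} show the gain in the
cap.

\begin{proposition}[Two quadratic maps]\label{prop:examples}
\leavevmode
\begin{enumerate}
\item Let $G(u,v,z)=(u+z^2/2,v^2/2)$, $x_0=(0,\varepsilon,0)$,
$0<\varepsilon\le1$, $M=1$, and $C=1/512$. Use the radii and the cap
$W$ of~\cite[Theorem 1]{rb}. Then
\[
 W\le\varepsilon^2\tau^2/512,\qquad
 \tfrac23\tau^2\le W_*\le\tfrac53\tau^2 .
\]
\item Let $G(v,x,y)=(v,x^2+ay^2)$, $d=(0,\varepsilon,0)$, and
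$Y=G(d)$, where $0<a,\varepsilon\le1/4$ and $0<C\le1/1152$. Then
$\kappa^2=8Ca^2\varepsilon^2$. An indefinite low-cost point exists for
$\lambda\le6.2\,Ca^2\varepsilon^2$, and $H\succ0$ on $\Low$ for
$\lambda\ge10.7\,Ca^2\varepsilon^2$.
\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:compare}. In the
first map, the earlier cap is too small by a factor of order
$\varepsilon^{-2}$. That cap uses $\sigma B_0$, while the transition
depends on $K$. Here the fiber bends through the strong output, and
$\sigma$ measures the weak one. In the second map, the undecided range
for definiteness shrinks from $[1,512]$ to $[6.2,10.7]$, in units of
$Ca^2\varepsilon^2$. The two endpoints given by
Corollary~\ref{cor:cap} tend to $8$ as $C\to0$.

\section{The volume of the two regimes}\label{sec:volume}
One indefinite point could be exceptional. To compare the regimes, let
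$X$ be uniformly distributed on $\Low$. Let $\pi_{d,Y}$ be the
probability measure on $\{(y,w)\in F\times\R^n:\norm w<q(y)\}$ with
density proportional to $\det(J(y)J(y)^T)^{-1/2}$. The reference
measure is surface measure in $y$ times Lebesgue measure in $w$.

\begin{theorem}[Typical low-cost points]\label{thm:volume}
Under the standing assumptions, let allowed pairs converge to $(d,Y)$
and let $\lambda\to0$. Then, in distribution,
\begin{equation}\label{eq:limit}
 \bigl(X,\ r(X)/\sqrt\lambda\bigr)\to(y,w)\sim\pi_{d,Y},\qquad
 \sqrt\lambda\,\rho(X)\to\norm{S(y,w)}.
\end{equation}
Suppose further that $K>0$ almost everywhere on the fiber of each
allowed pair. If $G$ is real analytic near $U$, this holds exactly
when no allowed pair is flat. Then, as $\lambda\to0$:
\begin{enumerate}
\item For any threshold $b_\lambda=o(\lambda^{-1/2})$, we have
$\sup_{(d,Y)}\Pr\{\rho(X)\le b_\lambda\}\to0$.
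\item We have
$\liminf\,\inf_{(d,Y)}\Pr\{H(X)\text{ is indefinite}\}\ge1/2$.
If $p=n+1$, this probability tends to $1/2$ uniformly.
\end{enumerate}
\end{theorem}

For networks with a linear output layer and a wide last hidden layer,
no curvature condition has to be checked. Below, $a$ contains the
output weights, $b$ the last biases, and $v$ all other parameters.

\begin{corollary}[A wide last layer]\label{cor:network}
Let $G_i(a,b,v)=\sum_{j=1}^ka_j\,\phi(b_j+h_{ij}(v))$ with $k>n$.
Assume that $\phi$ and the $h_{ij}$ are $C^2$ and that $\phi'$ has no
zero. Under the standing assumptions, uniform coexistence holds. The
probability that $H(X)$ has at least $k-n$ negative eigenvalues tends
to one as $\lambda\to0$, uniformly over allowed pairs.
\end{corollary}

The proofs are in Appendix~\ref{app:volume}.

\section{Flat fibers and singular fibers}\label{sec:flat}
For a flat pair and a $C^{2,1}$ map, Theorem~\ref{thm:main} gives
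$\rho_{\max}\le\bar e$ for all $\lambda$. When $\bar e\ge1$, the
curvature of neighboring level sets may still overcome the ridge. For
$C^3$ maps this effect has an explicit coefficient. With all
derivatives evaluated at $y$, put
\[
 \psi_y(u,t,\xi)=-\norm{J\xi+D^2G[J^\dagger u,t]}^2
 -2\langle u,D^2G[t,\xi]\rangle-\langle u,D^3G[J^\dagger u,t,t]\rangle .
\]
Let $\mu(d,Y)$ be the supremum of $q(y)^2\psi_y(u,t,\xi)$ over
$y\in F$, unit $u\in\R^n$, $t\in T_y$ with $\norm t\le1$, and
$\xi\in N_y$. Since $\norm{J\xi}\ge m\norm\xi$, the function $\psi$ is
bounded above on this set. Taking $t=\xi=0$ shows that
$0\le\mu<\infty$.

\begin{theorem}[Flat pairs]\label{thm:flat}
Under the standing assumptions, let $G$ be $C^3$ near $U$.
\begin{enumerate}
\item If every flat allowed pair has $\mu>1$, then uniform coexistence
holds.
\item If a flat allowed pair has $\mu<1$, then for that pair $H\succ0$
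throughout $\Low$ for all small $\lambda$. Thus uniform coexistence
fails.
\end{enumerate}
\end{theorem}

Flat pairs with $\mu>1$ occur for arbitrarily small $\eta$. Let
$0<M<1/2$, $k\ge1$, and
\[
 G(t,z)=z+\frac M{2k^2}\bigl(\sin k(z+t)+\sin k(z-t)\bigr).
\]
The standing assumptions hold with $x_0=0$, $R_d=R_Y=0$, $\tau=1$, and
$m=1-M$. The fiber lies on the line $z=0$. Choosing the origin, $u=1$,
a unit tangent, and $\xi=0$ gives $\mu\ge Mk/(1+M/k)$. This exceeds
one for large $k$. Hence the hypothesis $\bar e<1$ cannot be deleted
from the necessity statement in Corollary~\ref{cor:cap}.

The last result needs no rank condition and no derivative bound. It
gives an explicit cap for negative curvature from one chord of the
fiber.

\begin{proposition}[A cap from one chord]\label{prop:chord}
Let $G$ be continuous on $\R^p$ and $C^2$ on $B(d,\tau)$. Suppose that
$y_1\ne y_2$ are joined by a path in $F$, and let $\bar y$ be their
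midpoint. If
\[
 0<\lambda<4\norm{G(\bar y)-Y}^2/\norm{y_1-y_2}^2,
\]
then $H$ has a negative eigenvalue at some point of $\Low$.
\end{proposition}

Both proofs are in Appendix~\ref{app:flat}.

\section{Related work and scope}\label{sec:related}
The closest work is that of Rhee and Byun~\cite{rb}. The uniform
coexistence problem, the statistic $A$, and the maps in
Proposition~\ref{prop:examples} are theirs. So is the plan of pairing
a chosen residual with tangent curvature at an exact fit. Their
Proposition~11 gives a flat pair without coexistence. Their sharpness
result concerns a pointwise certificate. Ours concerns the largest
error on a low-cost set and the ridge weight at which indefiniteness
begins.

Liu, Zhu, and Belkin~\cite[Section 3]{lzb} observe that a curved set
of exact fits excludes local convexity of the unregularized loss; see
also Rebjock and Boumal~\cite{rebjock}. Proposition~\ref{prop:chord}
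is a quantitative ridge version of that observation. The dimension
count in Corollary~\ref{cor:network} follows the idea
of~\cite[Proposition 2]{lzb} and~\cite[Section II]{geiger}. Masiha et
al.~\cite[Lemma E.1]{masiha} prove positivity of the regularized
Hessian in a tube of width proportional to the ridge. The low-cost set
has the larger width $\sqrt\lambda$.

Geiger et al.~\cite{geiger} predict small Hessian eigenvalues on the
scale of the square root of the loss. Wei and
Schwab~\cite[Section 4.1]{wei} find negative eigenvalues proportional
to the loss in a model with a straight valley of minima. These two
scales match our curved and flat cases.

Several tools are classical. The uniqueness argument uses the
small-multiplier estimate familiar from nonlinear Tikhonov
regularization~\cite{ekn} and from Polyak's convexity
principle~\cite{polyak}. The tangent transport is Kato's transport of
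subspaces~\cite[Section II.4.2]{kato}. The measure $\pi_{d,Y}$ is a
sublevel-set analogue of Hwang's limit of Gibbs measures~\cite{hwang}.

Some cases remain open. We do not decide flat pairs with $\mu=1$, or
flat pairs of maps that are not $C^3$ when the remainder is large.
The cap is determined only up to the factor
$((1+\bar e)/(1-\bar e))^2$. Theorem~\ref{thm:volume} fixes the map
and gives no rate. We make no claim about Gauss--Newton iterations.

\section{Conclusion}
One weighted curvature of the exact-fit fiber governs Gauss--Newton
accuracy on a low-cost set. It gives the leading term
$\kappa/\sqrt\lambda$ of the largest error. When the remainder is
small, it also locates the onset of indefiniteness near
$\lambda=\kappa^2$, and uniform coexistence fails only if some fiber
is affine. For analytic maps with curved fibers, the accuracy seen at
the minimizer holds on a vanishing share of the low-cost set.

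\appendix
\section{Proof of the coexistence law}\label{app:main}
Fix an allowed pair and $\lambda>0$. Put
\[
 c=\lambda\tau/m,\qquad \Omega(s)=\omega(s/m)+2M^2s/m^2 .
\]
The definitions of $\eta$ and $e_\lambda$ give
\begin{equation}\label{eq:budget}
 Mc=\eta\lambda,\qquad s\,\Omega(s)\le(e_\lambda-3\eta)\lambda
 \quad(0\le s\le\tau\sqrt\lambda).
\end{equation}

\subsection{Residual paths}
For a unit $u\in\R^n$, a \emph{$u$-path} is a solution of
$\dot x=J(x)^\dagger u$ in $U$. This vector field is $C^1$ near $U$
and has norm at most $1/m$ on $U$. A path can therefore be continued
until it reaches the boundary of $U$. Since $JJ^\dagger=I$,
\begin{equation}\label{eq:path}
 G(x(s))=G(x(0))+su,\qquad \norm{x(s)-x(0)}\le s/m .
\end{equation}
The reverse of a $u$-path is a $(-u)$-path.

\begin{lemma}[Tangent transport]\label{lem:transport}
Along a $u$-path, each unit $t_0\in T_{x(0)}$ extends to a continuous
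family of unit vectors $t(s)\in T_{x(s)}$ with
\[
 \norm{D^2G(x(s))[t(s),t(s)]-D^2G(x(0))[t_0,t_0]}\le\Omega(s).
\]
In particular, $|K_{x(s)}-K_{x(0)}|\le\Omega(s)$.
\end{lemma}

\begin{proof}
Solve the linear equation $\dot t=-J^\dagger D^2G[\dot x,t]$ with
$t(0)=t_0$. The derivative of $Jt$ is $D^2G[\dot x,t]+J\dot t=0$, so
$t$ stays tangent. The vector $\dot t$ is normal, so $\norm t=1$. Also
$\norm{\dot t}\le M/m^2$. Changing the base point costs at most
$\omega(s/m)$. Changing the two arguments costs at most
$2M\norm{t(s)-t_0}\le2M^2s/m^2$. The claim about $K$ follows by using
the path in both directions.
\end{proof}

\begin{lemma}[Leaving and reaching the fiber]\label{lem:reach}
\leavevmode
\begin{enumerate}
\item Let $y\in F$ and $0\le s\le\sqrt\lambda\,q(y)-c$. Every $u$-path
from $y$ exists up to time $s$, and $Q(x(s))<\lambda\tau^2/2$.
\item Let $x\in\Low$ and $s=\norm{r(x)}>2c$, and put $u=r(x)/s$. Then
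$x$ is reached at time $s$ by the $u$-path from some $y\in F$, and
$s\le\sqrt\lambda\,q(y)+2c$.
\end{enumerate}
\end{lemma}

\begin{proof}
While a path is in $\overline B(d,\tau)\subset U$, the derivative of
$\lambda\norm{x-d}^2$ has absolute value at most $2c$. For part~1, at
any time $s'\le s$ up to the first exit from this ball,
\[
 2Q(x(s'))\le s'^2+2cs'+\lambda\norm{y-d}^2
 <(s'+c)^2+\lambda\norm{y-d}^2\le\lambda\tau^2 .
\]
So the path cannot reach the sphere $\norm{x-d}=\tau$ by time $s$.

For part~2, follow the $(-u)$-path from $x$. By~\eqref{eq:cost}, at
any time $s'\le s$ up to the first exit,
\[
 \lambda\norm{x(s')-d}^2\le\lambda\tau^2-s^2+2cs<\lambda\tau^2 .
\]
The path again stays in the open ball. By~\eqref{eq:path}, its
endpoint $y$ lies in $F$. The same inequality gives
$\lambda q(y)^2\ge s(s-2c)\ge(s-2c)^2$.
\end{proof}

\subsection{The fiber}
\begin{lemma}[Geometry of the fiber]\label{lem:fiber}
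The fiber contains a point $y_0$ with $\norm{y_0-d}\le\delta$. It is a
connected $C^2$ manifold of dimension $p-n$, and it is dense in
$\widehat F=G^{-1}(Y)\cap\overline B(d,\tau)$. The pair is flat if and
only if $\kappa=0$. The function $\kappa$ is lower semicontinuous on
the compact set of allowed pairs, and so attains its minimum.
\end{lemma}

\begin{proof}
Write $Y-G(x_0)=su$ with $0\le s\le R_Y$ and $\norm u=1$. Up to time
$s$, the $u$-path from $x_0$ stays within $R_Y/m<\tau$ of $x_0$. Its
endpoint is the required $y_0$. Full rank makes $F$ a manifold.

Suppose $y\in\widehat F$ and $\Pi_y(y-d)=0$. Then $y-d=J(y)^Tw$ with
$\norm w\le\tau/m$. For $y'\in\widehat F$, Taylor's formula gives
$\norm{J(y)(y'-y)}\le M\norm{y'-y}^2/2$. Therefore
\[
 \norm{y'-d}^2-\norm{y-d}^2
 =\norm{y'-y}^2+2\langle w,J(y)(y'-y)\rangle\ge(1-\eta)\norm{y'-y}^2 .
\]
Thus $y$ is the unique point of $\widehat F$ nearest to $d$, and
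$y\in F$. The gradient flow $\dot y=-\Pi_y(y-d)$ preserves the compact
set $\widehat F$. It strictly decreases the distance to $d$ except at
this point. Its limit points are equilibria, so every trajectory
converges to this point and lies in $F$ at positive times. This proves
connectedness and density.

Since $J^\dagger$ is injective, $\kappa=0$ means $\II=0$ on $F$. The
tangent space of the connected manifold $F$ is then constant. Hence
$F$ lies in an affine subspace $\mathcal A$ of dimension $p-n$. It is
open and closed in the convex set $\mathcal A\cap B(d,\tau)$, so the
pair is flat. Conversely, on a flat fiber $G$ is locally constant
along tangent lines, so $K=0$.

Finally, let $(d_j,Y_j)\to(d,Y)$ and $y\in F$. Short paths from $y$
give $y_j\to y$ with $G(y_j)=Y_j$. For large $j$, these points lie in
the fibers of $(d_j,Y_j)$. By continuity,
$\liminf\kappa(d_j,Y_j)\ge K_yq(y)$. Take the supremum over $y$.
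\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{The stationary point.}
The function $Q$ is continuous and coercive, so it has a global
minimizer. Every global minimizer has cost at most
$Q(y_0)\le\lambda\delta^2/2$. It is therefore within $\delta$ of $d$,
lies in $\Low$, and is stationary.

Let $z\in\Low$ be any stationary point. From
$J(z)^Tr(z)=-\lambda(z-d)$ we get
$\norm{r(z)}\le\lambda\norm{z-d}/m$. For $x\in\Low$ and $\Delta=x-z$,
the same identity gives
\begin{align*}
 Q(x)-Q(z)&=\tfrac12\norm{G(x)-G(z)}^2
 +\langle r(z),G(x)-G(z)-J(z)\Delta\rangle+\tfrac\lambda2\norm\Delta^2\\
 &\ge\tfrac\lambda2(1-\eta)\norm\Delta^2 .
\end{align*}
So $z$ is the unique global minimizer $z_\lambda$. Moreover,
$\rho(z_\lambda)\le M\norm{r(z_\lambda)}/\lambda\le M\delta/m$.

\paragraph{The range of the error.}
The flow of $-\nabla Q$ preserves the compact set $\Low$, and its
limit points are stationary. Every trajectory thus converges to
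$z_\lambda$, and $\Low$ is connected. The function $\rho$ is
continuous and $\rho(y_0)=0$. Its range is therefore an interval
$[0,\rho_{\max}]$.

\paragraph{The upper bound.}
Let $x\in\Low$ and $s=\norm{r(x)}\le\tau\sqrt\lambda$. If $s\le2c$,
then $\rho(x)\le Ms/\lambda\le2\eta\le e_\lambda$. Otherwise take
$y\in F$ from Lemma~\ref{lem:reach}(2).
Lemmas~\ref{lem:tangent} and~\ref{lem:transport}, together
with~\eqref{eq:budget} and $K_y\le M$, give
\[
 \rho(x)\le\frac{sK_y}\lambda+\frac{s\,\Omega(s)}\lambda+\eta
 \le\frac{K_yq(y)}{\sqrt\lambda}+2\eta+(e_\lambda-3\eta)+\eta
 \le\frac\kappa{\sqrt\lambda}+e_\lambda .
\]

\paragraph{The witness.}
Let $y\in F$ with $K_y>0$, and let $0\le s\le\sqrt\lambda\,q(y)-c$.
Choose a unit $t_0\in T_y$ attaining $K_y$, and put
$u=-D^2G(y)[t_0,t_0]/K_y$. Follow the $u$-path from $y$ for time $s$
and transport $t_0$. By Lemma~\ref{lem:reach}(1), the endpoint $x$ has
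strictly low cost and residual $su$. By Lemma~\ref{lem:transport}, its
unit tangent $t$ satisfies
\begin{equation}\label{eq:witness}
 t^TE(x)\,t\le-sK_y+s\,\Omega(s),\qquad t^TP(x)\,t=\lambda .
\end{equation}

If $\kappa\le\eta\sqrt\lambda$, then part~3 holds with
$x_\lambda=y_0$, and the lower bound in~\eqref{eq:law} is trivial.
Suppose $\kappa>\eta\sqrt\lambda$. The function $K_yq(y)$ is
continuous on $\widehat F$ and vanishes off $F$, so it equals $\kappa$
at some $y\in F$. There
$\sqrt\lambda\,q(y)\ge\kappa\sqrt\lambda/M>c$. Take
$s=\sqrt\lambda\,q(y)-c$ in~\eqref{eq:witness}. By~\eqref{eq:budget},
\[
 t^TEt\le-\kappa\sqrt\lambda+\eta\lambda+(e_\lambda-3\eta)\lambda
 \le-\kappa\sqrt\lambda+e_\lambda\lambda .
\]
This proves the inequality in part~3 and the lower bound
in~\eqref{eq:law}. Lemma~\ref{lem:tangent} supplies a positive
direction of $H$. \qed

\section{The gradient test and the comparisons}
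\subsection{Proof of Corollary~\ref{cor:A}}\label{app:A}
For tangent $t$ we have $t^TEt=-\langle J^Tr,\II(t,t)\rangle$. On
$\Low$, $\norm{J^Tr}\le\norm{\nabla Q}+\lambda\tau$ and $B_x\le M/m$.
Hence $\norm{S(x,r)}/\lambda\le A+\eta$, and~\eqref{eq:tangent} gives
the first claim.

For the last claim we rescale the residual chosen
in~\cite[Appendix B.1]{rb}. Take $y\in F$ with $B_y>0$, and a unit
$t_0\in T_y$ such that $b=\II(t_0,t_0)$ has norm $B_y$. Since
$B_y\norm{y-d}<\eta$, there is $a>1$ with $a+B_y\norm{y-d}<1+\eta$.
Put $v=a(J(y)^\dagger)^Tb/B_y^2$, so that $J(y)^Tv=ab/B_y^2$.

Follow the $(v/\norm v)$-path from $y$ for time $\lambda\norm v$, and
transport $t_0$ to $t$. For small $\lambda$, the endpoint $x$ lies in
$\Low$ by Lemma~\ref{lem:reach}(1). Its residual is $\lambda v$. As
$\lambda\to0$, we have $x\to y$ and $t\to t_0$. Therefore
\[
 t^THt/\lambda\to1-a<0,\qquad
 A(x)\to B_y\norm{ab/B_y^2+y-d}<1+\eta .
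\]
This proves the claim. \qed

\subsection{Proof of Propositions~\ref{prop:compare}
and~\ref{prop:examples}}\label{app:compare}
\paragraph{The standing assumptions.}
By~\eqref{eq:rb}, $\sigma_n(J)\ge\sigma-M(R_d+\tau)\ge29\sigma/32=m$
on $U$. Then
\[
 \eta\le\frac2{29},\qquad
 \delta\le\frac\tau{16\sqrt2}+\frac\tau{29\sqrt2}<\frac\tau{14},\qquad
 \frac{M\delta}m<\frac1{203}.
\]
The section point has $K_y\ge\sigma_n(J(y))B_y\ge15k_0/8$ and
$q(y)^2\ge127\tau^2/128$. In particular, no pair is flat.

\paragraph{The witness below the earlier cap.}
Let $\lambda\le W$ and $s=5\sqrt{\lambda W}/k_0$. The second bound on
$W$ gives $s\le0.89\,\tau\sqrt\lambda$. The first gives
$c\le(2/29)\tau\sqrt\lambda$, so
$\sqrt\lambda\,q(y)-c\ge0.92\,\tau\sqrt\lambda$.
Thus~\eqref{eq:witness} applies at the section point. Since
$Lm+2M^2\le29D_0/16$, the third bound on $W$ gives
\[
 \frac{s\,\Omega(s)}\lambda\le\frac{25W}{k_0^2}\cdot\frac{Lm+2M^2}{m^2}
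 \le\frac{25W}{k_0^2}\cdot\frac{64D_0}{29\sigma^2}\le\frac{25}{116}.
\]
Hence
$t^TEt/\lambda\le-(75/8)\sqrt{W/\lambda}+25/116\le-9\sqrt{W/\lambda}$.
This proves Proposition~\ref{prop:compare}.

\paragraph{The first quadratic map.}
Here $L=0$, $\sigma=\varepsilon$, $B_0=1$, and $k_0=\varepsilon/4$.
The bound on $W$ follows from~\eqref{eq:rb}. The tangent direction is
$(-z,0,1)$, so $K=1/(1+z^2)$. The section points have $z=0$, and
$K=B=1$ there. Thus $127\tau^2/128\le\kappa^2\le\tau^2$ for every
allowed pair. Since $\eta\le2/29$ gives $\bar e<0.217$, the bounds on
$W_*$ follow from~\eqref{eq:cap}.

\paragraph{The second quadratic map.}
Take $x_0=d$, $R_d=R_Y=0$, $M=2$, $L=0$, and $m=2(\varepsilon-\tau)$.
Since $\tau\le\varepsilon/24$, we get $\eta\le1/23$ and
$\bar e<0.135$. The tangent direction is $(0,-ay,x)$. On the fiber,
\[
 K=\frac{2a}{1-a(1-a)y^2/\varepsilon^2},\qquad
 q\le\tau\Bigl(1-\frac{y^2}{2\tau^2}\Bigr)
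 \le\tau\Bigl(1-\frac{a(1-a)y^2}{\varepsilon^2}\Bigr).
\]
So $Kq\le2a\tau$, with equality at $d$. Hence
$\kappa^2=8Ca^2\varepsilon^2$. Corollary~\ref{cor:cap} finishes the
proof, because $8/1.135^2>6.2$ and $8/0.865^2<10.7$. \qed

\section{Proofs of the volume statements}\label{app:volume}
Let $(d_j,Y_j)\to(d,Y)$ be allowed pairs and let $\lambda_j\to0$. The
low-cost sets have positive volume because each contains a point of
strictly low cost. Let $X_j$ be the uniform point, and put
$w_j=(G(X_j)-Y_j)/\sqrt{\lambda_j}$.

\paragraph{One chart for the whole set.}
Since $M\tau<m$, there are $\tau'>\tau$ and $m'<m$ such that $G$ is
$C^2$ and $\norm{J(x)-J(d)}\le m'$ on $V=B(d,\tau')$. Let the columns
of $Z$ be an orthonormal basis of $T_d$, and put
$\Phi(x)=(Z^Tx,G(x))$. If $x,x'\in V$ and $Z^T(x-x')=0$, then
$x-x'\in N_d$ and
\[
 \norm{G(x)-G(x')}\ge(m-m')\norm{x-x'}.
\]
Likewise $\norm{J(x)h}\ge(m-m')\norm h$ for $h\in N_d$. Thus $\Phi$ is
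a diffeomorphism from $V$ onto an open set. For large $j$, all the
low-cost sets lie in one compact ball $V_1\subset V$.

\paragraph{The limit distribution.}
Put $x_j(a,w)=\Phi^{-1}(a,Y_j+\sqrt{\lambda_j}\,w)$. The density of
$(Z^TX_j,w_j)$ is proportional to
\[
 f_j(a,w)=|\det D\Phi(x_j)|^{-1}\,
 \mathbf 1\{\norm w^2+\norm{x_j-d_j}^2\le\tau^2\},
\]
with $f_j=0$ where $x_j$ is undefined. These functions are uniformly
bounded and are supported in a common bounded set. If
$(a,Y)\notin\Phi(V)$, then this point has positive distance from
$\Phi(V_1)$, and $f_j(a,w)=0$ for large $j$. Otherwise
$x_j(a,w)\to y(a):=\Phi^{-1}(a,Y)$. For almost every $w$, the value
$f_j(a,w)$ then tends to
\[
 |\det D\Phi(y(a))|^{-1}\,\mathbf 1\{\norm w^2+\norm{y(a)-d}^2<\tau^2\}.
\]
This limit has positive integral because $F$ is nonempty. Dominated
convergence, applied to bounded continuous test functions of
$(x_j,w)$, shows that $(X_j,w_j)$ converges in distribution.

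In an orthonormal basis adapted to $T_y\oplus N_y$, the matrix
$D\Phi(y)$ is block triangular. Hence
$|\det D\Phi|=|\det(Z^T|_{T_y})|\,\det(JJ^T)^{1/2}$. The first factor
is the Jacobian of $y\mapsto Z^Ty$ on $F$, so the limit law is
$\pi_{d,Y}$. By~\eqref{eq:tangent}, $\sqrt{\lambda_j}\,\rho(X_j)$
differs from $\norm{S(X_j,w_j)}$ by at most $\eta\sqrt{\lambda_j}$.
This proves~\eqref{eq:limit}.

\paragraph{The two fractions.}
If $K_y>0$, then $w\mapsto S(y,w)$ is a nonzero linear map. Under the
additional hypothesis, $S(y,w)\ne0$ almost surely. Since
$\sqrt{\lambda_j}\,b_{\lambda_j}\to0$, it follows
from~\eqref{eq:limit} that $\Pr\{\rho(X_j)\le b_{\lambda_j}\}\to0$.

The law $\pi_{d,Y}$ is invariant under $w\mapsto-w$. So $S(y,w)$ has a
negative eigenvalue with probability at least $1/2$. On $T_{X_j}$, the
form $H$ equals $\lambda_jI+\sqrt{\lambda_j}\,S(X_j,w_j)$. Thus $H$ is
indefinite when the least eigenvalue of $S(X_j,w_j)$ is below
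$-\sqrt{\lambda_j}$. The portmanteau theorem gives a lower limit of at
least $1/2$.

If $p=n+1$, then $S$ has rank at most one, and
$\operatorname{tr}S(y,w)>0$ with probability $1/2$. When
$\operatorname{tr}S(X_j,w_j)>0$, Lemma~\ref{lem:tangent} gives
$H\succ0$. So the upper limit is at most $1/2$.

These conclusions hold along every convergent sequence of allowed
pairs. Compactness makes them uniform.

\paragraph{Analytic maps.}
If $G$ is analytic, then $F$ is a connected analytic manifold by
Lemma~\ref{lem:fiber}. The sum of the squared entries of the matrices
$\Pi_yD^2G_i(y)\Pi_y$ is analytic on $F$. It vanishes exactly where
$K_y=0$. Its zero set is either null or all of $F$, and the second
case means that the pair is flat. This completes the proof of
Theorem~\ref{thm:volume}. \qed

\paragraph{Proof of Corollary~\ref{cor:network}.}
Fix $x\in U$ and restrict $\sum_iw_iD^2G_i(x)$ to the coordinates
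$(a,b)$. The restriction is block diagonal, with one block for each
pair $(a_l,b_l)$:
\[
 \begin{pmatrix}0&c_l\\c_l&*\end{pmatrix},\qquad
 c_l=\sum_iw_i\,\phi'(b_l+h_{il}(v)).
\]
For $w$ outside $k$ hyperplanes, every block has negative determinant.
The form is then negative definite on a subspace of dimension $k$.
This subspace meets $T_x$ in dimension at least $k-n$, so $S(x,w)$ has
at least $k-n$ negative eigenvalues. In particular $K_x>0$, and
Corollary~\ref{cor:cap} applies. The $(k-n)$th smallest eigenvalue of
$S(y,w)$ is negative $\pi_{d,Y}$-almost surely. The portmanteau and
compactness arguments above, applied to this eigenvalue, finish the
proof. \qed

\section{Flat and singular fibers}\label{app:flat}
\subsection{Proof of Theorem~\ref{thm:flat}}
\paragraph{A second-order expansion.}
Let $x$ be reached at time $s$ by the $u$-path from $y\in F$. Then
$r(x)=su$ and $x=y+s\nu+O(s^2)$, where $\nu=J(y)^\dagger u$. Let
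$h=t+s\xi$ with $t\in T_y$, $\norm t\le1$, and $\xi\in N_y$ bounded.
With the right sides evaluated at $y$,
\begin{align*}
 J(x)h&=s\bigl(J\xi+D^2G[\nu,t]\bigr)+O(s^2),\\
 D^2G(x)[h,h]&=D^2G[t,t]+s\bigl(2D^2G[t,\xi]+D^3G[\nu,t,t]\bigr)+o(s).
\end{align*}
Therefore
\begin{equation}\label{eq:expand}
 h^TH(x)h=\lambda\norm h^2+s\langle u,D^2G(y)[t,t]\rangle
 -s^2\psi_y(u,t,\xi)+o(s^2).
\end{equation}
The remainder is uniform in all these choices and in the pair, because
$D^3G$ is uniformly continuous on $U$. Replacing $(u,\xi)$ by
$(-u,-\xi)$ reverses the term linear in $s$ and preserves $\psi_y$.

\paragraph{Coexistence when $\mu>1$.}
Suppose $W_*=0$. Then there are allowed pairs $(d_j,Y_j)\to(d,Y)$ and
weights $\lambda_j\to0$ whose low-cost sets have no indefinite point.
By Theorem~\ref{thm:main}(3), $\kappa(d_j,Y_j)\to0$. Lower
semicontinuity shows that $(d,Y)$ is flat. So there are $y,u,t,\xi$
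with $q(y)^2\psi_y(u,t,\xi)>1$.

Choose $y_j\to y$ in the fibers of $(d_j,Y_j)$, as in
Lemma~\ref{lem:fiber}. Put $t_j=\Pi_{y_j}t$ and
$(u_j,\xi_j)=\pm(u,\xi-\Pi_{y_j}\xi)$. Choose the sign so that
$\langle u_j,D^2G(y_j)[t_j,t_j]\rangle\le0$. Let $s_j$ be the largest
time permitted by Lemma~\ref{lem:reach}(1). It is positive for large
$j$, and $s_j^2/\lambda_j\to q(y)^2$. The $u_j$-path from $y_j$ ends
at a low-cost point. There~\eqref{eq:expand}, with
$h_j=t_j+s_j\xi_j$, gives
\[
 \limsup_j h_j^THh_j/\lambda_j\le1-q(y)^2\psi_y(u,t,\xi)<0 .
\]
These points are eventually indefinite, which is a contradiction.

\paragraph{Positivity when $\mu<1$.}
Fix the flat pair. Suppose that along a sequence $\lambda\to0$ there
are $x\in\Low$ and unit vectors $h$ with $h^TH(x)h\le0$. Put
$s=\norm{r(x)}\le\tau\sqrt\lambda$. After passing to a subsequence,
either $s\le2c$ throughout or $s>2c$ throughout.

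In the first case, every limit point of $x$ lies in $\widehat F$. By
density and continuity, $K=0$ on $\widehat F$, so $K_x\to0$.
Lemma~\ref{lem:tangent} gives
$\rho(x)\le2\tau K_x/m+2\eta\sqrt\lambda/m\to0$. This contradicts
$h^THh\le0$.

In the second case, take $y$ and $u$ from Lemma~\ref{lem:reach}(2).
Write $h=t+\zeta$ with $t\in T_y$ and $\zeta\in N_y$. Flatness gives
$D^2G(y)[t,t]=0$, so $\norm{D^2G(x)[h,h]}\le2M\norm\zeta+O(s)$. From
$h^THh\le0$ and~\eqref{eq:path},
\[
 \norm{J(x)h}^2\le2Ms\norm\zeta+O(s^2),\qquad
 m\norm\zeta\le\norm{J(y)h}\le\norm{J(x)h}+Ms/m .
\]
Together these give $\norm\zeta=O(s)$. Thus~\eqref{eq:expand} applies
with $\xi=\zeta/s$, and its linear term vanishes. Also
$s^2\le\lambda q(y)^2+O(\lambda^{3/2})$. Since $\psi$ is bounded above
and $\mu\ge0$, we get $s^2\psi_y(u,t,\xi)\le\lambda\mu+o(\lambda)$.
Hence $h^THh\ge\lambda(1-\mu-o(1))>0$, again a contradiction. \qed

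\subsection{Proof of Proposition~\ref{prop:chord}}
We use the Tietze--Nakajima theorem~\cite[Theorem 1]{bk}: a closed
connected subset of $\R^p$ is convex if each of its points is the
center of an open ball that meets it in a convex set.

Suppose $H\succeq0$ on $\Low$. Let $Q_1<\lambda\tau^2/2$ be the
maximum of $Q$ on the given path. Let $\mathcal D$ be the connected
component of $\{Q\le Q_1\}$ that contains the path. Each point of
$\mathcal D$ is the center of an open ball inside $\Low$, and $Q$ is
convex on that ball. The ball meets $\{Q\le Q_1\}$ in a convex set,
which must lie in $\mathcal D$. Hence $\mathcal D$ is convex, and $Q$
is convex on the segment $[y_1,y_2]\subset\mathcal D$. It follows that
\[
 0\ge2Q(\bar y)-Q(y_1)-Q(y_2)
 =\norm{G(\bar y)-Y}^2-\tfrac\lambda4\norm{y_1-y_2}^2 .
\]
This contradicts the bound on $\lambda$. \qed

\end{document}
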